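# A short proof of the almost sure error bound for the kernel estimator of extreme conditional quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girard and Louhichi bounded the error of the kernel estimator of an extreme conditional quantile, almost surely and uniformly in the covariate, by a bias term plus a variance term. We give a short proof of this bound, with the same rate and under their conditions on the independent sample, the kernel, the level and the bandwidth. It relies only on symmetrization and on the inequalities of Khintchine and Doob. As in the original proof, the range over which the bias is measured must contain the estimator. An example shows that this requirement, which is implicit in the original statement, cannot be dropped.

## 1 Introduction

A conditional quantile can be estimated by inverting a kernel estimator of the conditional survival function. The theory is classical when the exceedance probability $\alpha$ is fixed [14, 15]. When $\alpha=\alpha_n\to0$, limit distributions are given in [1, 2], and the uniform strong consistency of a related tail-index estimator is proved in [8]. Girard and Louhichi [7] obtained an almost sure bound for the quantile estimator itself. For a bandwidth $h_n$ in dimension $d$, its random part has order

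$$\delta_n=\sqrt{\frac{L_n}{n\alpha_nh_n^d}},\qquad L_n=\ln(\alpha_n^{-1}h_n^{-d})\vee\ln\ln n .$$

The proof in [7] adapts the method of [4]. The numerator of the estimator is handled by combining Talagrand's concentration inequality, the Hoffmann-Jørgensen inequality, an entropy integral bound and an inequality of Giné and Zinn. The denominator is handled by the uniform-in-bandwidth theorem of [5]. Relative deviation inequalities suggest another route, but those of [6, 11] also rest on Talagrand's concentration results. The recent inequality of Portier [12] is elementary. However, it assumes the VC-subgraph property and yields $\ln n$ in place of $L_n$, which loses the rate when $\ln(\alpha_nh_n^d)=o(\ln n)$.

The proof given here uses none of these results. The numerator and the denominator are sums over a single class of $[0,1]$-valued functions, and we estimate one moment of the corresponding empirical process. At a moment of order $L_n$, a maximum over $e^{O(L_n)}$ variables costs only a constant, so chaining reduces to a geometric series. Since $f^2\le f$ on the class, the random variance is controlled by the very supremum being estimated. Doob's inequality makes the bound almost sure, and one algebraic identity transfers it to the quantile.

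These devices have precedents. Chaining with moments goes back to Kolmogorov and Pisier (see [9, Chapter 11]). Replacing concentration by a moment bound and a quadratic inequality is the scheme used for restricted isometries by Dirksen [3, Section 4], building on [13]. Blocking in both the sample size and the scale is done in [5]. Our contribution is the resulting self-contained proof, and we claim no novelty for deviation bounds such as Proposition 3 below.

Section 2 states the results and Section 3 discusses examples. The theorem is proved in Sections 4.1 and 4.2, with one lemma deferred to the Appendix. Section 4.3 concerns only the examples.

## 2 Main results

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R^+$ having a density. Throughout, the density $g$ of $X$ is bounded and strictly positive. Write $\bar F(y|x)=\mathbb P(Y>y|X=x)$. For $h=h_n\to0$, put $K_h=h^{-d}K(\cdot/h)$ and

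$$\hat g_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \bar F_n(y|x)=\frac{1}{n\hat g_n(x)}\sum_{i=1}^nK_h(x-X_i)\mathbf 1_{Y_i>y}.$$

Statements about $\bar F_n$ and its inverse refer to the points $x$ where $\hat g_n(x)>0$. The assumptions are those of [7].

$(\mathscr K_1)$ $K$ is a continuous probability density.

$(\mathscr K_2)$ $K(u)=0$ for $\|u\|>R$. We set $\kappa=\|K\|_\infty$.

$(\mathscr K_3)$ There are $C_0,\nu>1$ such that, for every probability measure $Q$ and every $\varepsilon\in(0,1)$, the class $\{K((x-\cdot)/h):x\in\mathbb R^d,\ h>0\}$ is covered by at most $C_0\varepsilon^{-\nu}$ balls of radius $\varepsilon\kappa$ in $L_2(Q)$.

$(\mathscr A_1)$ For every $x$ and $\alpha\in(0,1)$, exactly one number $q(\alpha|x)$ satisfies
$$\bar F(q(\alpha|x)|x)=\alpha. \tag{1}$$

Given levels $\alpha_n\in(0,1)$, write $q_n(x)=q(\alpha_n|x)$. Its estimator is
$$\hat q_n(x)=\inf\{y:\bar F_n(y|x)\le\alpha_n\}. \tag{2}$$
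The local variation of the tail is measured by
$$A(y,z,x,h)=\sup_{\|u-x\|\le Rh}\left|\frac{\bar F(y|u)}{\bar F(z|x)}-1\right|.$$
Three further conditions appear in [7], with the same numbers as here. The first is that, for some constant $c$,
$$\limsup_{n\to\infty}\ \sup_x\ \hat q_n(x)/q_n(x)\le c\quad\text{almost surely}. \tag{3}$$
The second is that, for $z\in\{q_n(x),(1+\varepsilon)q_n(x)\}$,
$$\limsup_{n\to\infty}\ \sup_{x\in\mathbb R^d,\,|\varepsilon|\le\varepsilon_0}A((1+\varepsilon)q_n(x),z,x,h_n)<\infty. \tag{4}$$
The third is
$$n\alpha_nh_n^d\to\infty\quad\text{and}\quad\frac{\ln(\alpha_nh_n^d\wedge\alpha_n^2)}{n\alpha_nh_n^d}\to0. \tag{5}$$

**Theorem 1** *Assume $(\mathscr A_1)$, $(\mathscr K_1)$–$(\mathscr K_3)$ and (5), and let $\varepsilon_0>0$ satisfy (4). There is a constant $C$ such that, almost surely, for all large $n$,*
$$\left|1-\frac{\bar F(\hat q_n(x)|x)}{\bar F(q_n(x)|x)}\right|\le C\sup_{|\varepsilon|\le\varepsilon_0}A\big((1+\varepsilon)q_n(x),(1+\varepsilon)q_n(x),x,h_n\big)+\frac{C\delta_n}{\hat g_n(x)} \tag{6}$$
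*simultaneously for all $x$ such that*
$$|\hat q_n(x)/q_n(x)-1|\le\varepsilon_0. \tag{7}$$
*In particular, if (3) holds and $\varepsilon_0$ is a constant for which it makes (7) eventually true for all $x$, such as $\max(1,c)$, then (6) holds wherever the estimator is defined.*

The last assertion is Theorem 1 of [7], with $\varepsilon_0$ chosen as it is there, just before equation (10). The printed statement in [7] does not record this link between $\varepsilon_0$ and (3). Read without the link, it is false (Proposition 2 below).

It is useful that the first assertion allows any $\varepsilon_0>0$. Indeed, when $\varepsilon_0\ge1$, condition (4) at $\varepsilon=-1$ keeps $\alpha_n$ away from zero.

The probabilistic content of the theorem needs neither (3) nor (4). Consider the smoothed survival function
$$m_n(y|x)=\frac{\int K_h(x-u)\bar F(y|u)g(u)\,du}{\int K_h(x-u)g(u)\,du}.$$

**Proposition 1** *Assume $(\mathscr K_1)$–$(\mathscr K_3)$ and (5). Then $\delta_n\to0$, and there is a constant $C$ such that, almost surely, for all large $n$ and all $x$ with $\hat g_n(x)>0$,*
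$$\left|\frac{m_n(\hat q_n(x)|x)}{\alpha_n}-1\right|\le\frac{C\delta_n}{\hat g_n(x)}.$$

## 3 Examples

The two models treated in [7] have the form
$$\bar F(y|x)=\exp\{-\theta(x)\tau(y)\}. \tag{8}$$
The Pareto model has $\tau(y)=\ln y$ for $y\ge1$, and the exponential model has $\tau(y)=y$ for $y\ge0$. Proposition 1 applies to both directly.

**Corollary 1** *In either model, let $\theta$ be Lipschitz and bounded away from zero, and let $g$ be continuous. Under $(\mathscr K_1)$–$(\mathscr K_3)$ and (5), for every compact $\mathcal X\subset\mathbb R^d$,*
$$\sup_{x\in\mathcal X}|\tau(\hat q_n(x))-\tau(q_n(x))|=O\big(h_n\ln(1/\alpha_n)+\delta_n\big)\quad\text{almost surely}.$$

If also $h_n\ln\alpha_n\to0$, then $\hat q_n/q_n\to1$ in the Pareto model and $\hat q_n-q_n\to0$ in the exponential model, almost surely and uniformly on compact sets.

The second example explains why (7) is present in Theorem 1.

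**Proposition 2** *There is a model with $d=1$, $\bar F$ jointly continuous and $\alpha_n\to0$ that satisfies $(\mathscr A_1)$, $(\mathscr K_1)$–$(\mathscr K_3)$, (3), (5), and (4) with $\varepsilon_0=1/2$, but in which, for every $C$, inequality (6) almost surely fails at $x=0$ for all large $n$.*

## 4 Proofs

The letter $C$ denotes a nonrandom constant, independent of $n$ and $x$, whose value may change from line to line.

### 4.1 Proof of Theorem 1

Let $x$ satisfy (7), so that $y=\hat q_n(x)$ equals $(1+\varepsilon)q_n(x)$ with $|\varepsilon|\le\varepsilon_0$. Condition (4) with $z=q_n(x)$ gives $\bar F(y|x)\le C\alpha_n$ for large $n$. Since $m_n(y|x)$ is an average of $\bar F(y|u)$ over $\|u-x\|\le Rh_n$,
$$|m_n(y|x)-\bar F(y|x)|\le\bar F(y|x)A(y,y,x,h_n)\le C\alpha_nA(y,y,x,h_n).$$
Dividing by $\alpha_n=\bar F(q_n(x)|x)$ and adding the bound of Proposition 1 gives (6).

Finally, (3) implies that eventually $0\le\hat q_n(x)/q_n(x)\le c+1$ for all $x$. This gives (7) with $\varepsilon_0=\max(1,c)$. ∎

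### 4.2 Proof of Proposition 1

Let $\mathscr F$ be the class of the $[0,1]$-valued functions
$$f_{x,h,y}(u,v)=\kappa^{-1}K\Big(\frac{x-u}{h}\Big)\mathbf 1_{v>y},\qquad x\in\mathbb R^d,\ h>0,\ y\in\mathbb R.$$
Write $S_nf=\sum_{i\le n}f(Z_i)$ and $Pf=\mathbb Ef(Z_1)$. Let $\|\cdot\|_r$ be the $L^r$ norm of a random variable, and let $\eta_1,\eta_2,\dots$ be independent uniform signs, independent of the sample. We use three textbook inequalities, for $r\ge2$.

- *Symmetrization* [16, Lemma 2.3.1]. For a countable, uniformly bounded class of measurable functions, $\|\sup_f|S_Nf-NPf|\|_r\le2\|\sup_f|\sum_{i\le N}\eta_if(Z_i)|\|_r$.
- *Khintchine.* For $t\in\mathbb R^N$ with Euclidean norm $|t|$, $\|\sum_{i\le N}\eta_it_i\|_r\le\sqrt r\,|t|$.
- *Doob.* For a nonnegative submartingale $(D_n)$ and $\lambda>0$, $\mathbb P(\max_{n\le N}D_n>\lambda)\le(\|D_N\|_r/\lambda)^r$.

Put $\gamma=\nu+2$. The following lemma is proved in the Appendix.

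**Lemma 1** *Assume $(\mathscr K_1)$–$(\mathscr K_3)$. Let $p\in(0,1]$ and $r\ge2\gamma\vee\ln(1/p)$. For any fixed points $z_1,\dots,z_N$ and any nonempty $\mathscr G\subset\mathscr F$,*
$$\Big\|\sup_{f\in\mathscr G}\Big|\sum_{i\le N}\eta_if(z_i)\Big|\Big\|_r\le C\sqrt{r\Big(Np+\sup_{f\in\mathscr G}\sum_{i\le N}f(z_i)\Big)},$$
*where $C$ depends only on $C_0$ and $\nu$.*

It yields one deviation bound, which serves for both the numerator and the denominator.

**Proposition 3** *Assume $(\mathscr K_1)$–$(\mathscr K_3)$. Almost surely, for all large $n$, all $f\in\mathscr F$ and all $p\in(0,1]$,*
$$|S_nf-nPf|\le C\Big(\sqrt{n(Pf+p)\,\ell}+\ell\Big),\qquad\text{where }\ell=\ln(1/p)\vee\ln\ln n.$$

**Proof of Proposition 3.** Each $f_{x,h,y}$ is a pointwise limit of members of $\mathscr F$ with rational parameters, since $K$ is continuous and $y$ can be approached from above. The inequality passes to such limits by dominated convergence. We may therefore restrict $\mathscr F$ to this countable subclass.

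For $p$ and $r$ as in Lemma 1, let
$$D_n=D_n(p)=\sup\{|S_nf-nPf|:f\in\mathscr F,\ Pf\le p\}\le n.$$
Every $f$ in this supremum satisfies $S_Nf\le Np+D_N$. Symmetrization, followed by Lemma 1 conditionally on the sample, gives
$$\|D_N\|_r\le C\sqrt r\,\big\|\sqrt{Np+D_N}\big\|_r\le C\sqrt{r\,(Np+\|D_N\|_r)}.$$
Solving this quadratic inequality, we get $\|D_N\|_r\le C_1(\sqrt{rNp}+r)$, where $C_1$ depends only on $C_0$ and $\nu$. As a supremum of absolute values of martingales, $(D_n)$ is a submartingale. Hence
$$\mathbb P\Big(\max_{n\le N}D_n(p)>eC_1\big(\sqrt{rNp}+r\big)\Big)\le e^{-r}. \tag{9}$$

Apply (9) with $N=2^s$, $p=e^{-j}$ and $r=2\gamma+j+2\ln s$, for all integers $s\ge1$ and $j\ge0$. The probabilities sum to at most $\sum_{s,j}s^{-2}e^{-j}<\infty$. By the Borel–Cantelli lemma, almost surely, none of these events occurs once $s$ is large, whatever $j$ is.

Now let $n$, $f$ and $p$ be as in the statement. Choose $s$ and $j$ with $2^{s-1}<n\le2^s$ and $e^{-j-1}<Pf\vee p\le e^{-j}$. Then $|S_nf-nPf|\le D_n(e^{-j})$ and $2^se^{-j}\le2en(Pf+p)$. Moreover $j\le\ln(1/p)$ and $\ln s\le1+\ln\ln n$, so that $r\le C\ell$ for large $n$. The result follows. ∎

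We return to Proposition 1. Write $\alpha=\alpha_n$, $h=h_n$, $L=L_n$ and $k=n\alpha h^d$. By (5), $\ln(\alpha^{-1}h^{-d})=o(k)$, and so $\ln n=\ln k+\ln(\alpha^{-1}h^{-d})=o(k)$. Thus $\delta_n^2=L/k\to0$, and $1\le L\le k\le nh^d$ for large $n$. Proposition 3 with $p=\alpha h^d$ then gives, almost surely for large $n$,
$$|S_nf-nPf|\le C\sqrt{L\,(nPf+k)}\qquad\text{for all }f\in\mathscr F. \tag{10}$$

Fix $x$ with $\hat g_n(x)>0$, and set
$$y=\hat q_n(x),\qquad f=f_{x,h,y},\qquad w=f_{x,h,-1},\qquad m=m_n(y|x)\in[0,1].$$
The randomness of $y$ is harmless, since (10) holds on all of $\mathscr F$. By definition,
$$S_nw=nh^d\hat g_n(x)/\kappa,\qquad Pw\le Ch^d,\qquad Pf=m\,Pw.$$
The map $t\mapsto S_nf_{x,h,t}=\bar F_n(t|x)S_nw$ is a right-continuous step function decreasing from $S_nw$ to $0$. Its jumps occur at the $Y_i$, which are almost surely distinct, so each has size at most $1$. By (2), $y$ is therefore one of the $Y_i$, and
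$$0\le\alpha S_nw-S_nf\le1. \tag{11}$$

Applied to $w$, (10) gives $S_nw\le Cnh^d$, so $S_nf\le Ck$ by (11). Applied to $f$, it then gives $nPf\le Ck+C\sqrt{k(nPf+k)}$, that is, $nPf\le Ck$. Consequently
$$m^2(nPw+k)\le nPf+k\le Ck. \tag{12}$$
Since $Pf=m\,Pw$, we have the identity
$$(m-\alpha)S_nw=(S_nf-\alpha S_nw)+(nPf-S_nf)+m\,(S_nw-nPw).$$
In absolute value, the first term on the right is at most $1$ by (11), and the other two are at most $C\sqrt{Lk}$ by (10) and (12). Dividing by $\alpha S_nw=k\hat g_n(x)/\kappa$ yields
$$\Big|\frac m\alpha-1\Big|\le\frac{C}{\hat g_n(x)}\sqrt{\frac Lk}=\frac{C\delta_n}{\hat g_n(x)}.\qquad∎$$

### 4.3 Proofs for the examples

**Proof of Corollary 1.** Applying (10) to $w$ shows that $\sup_x|\hat g_n(x)-\mathbb E\hat g_n(x)|\le C\delta_n\to0$. Since $g$ is continuous and positive, $\hat g_n$ is eventually bounded away from zero on $\mathcal X$. Proposition 1 gives $m_n(\hat q_n(x)|x)=\alpha_n(1+O(\delta_n))$ uniformly on $\mathcal X$.

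By the intermediate value theorem, the left side equals $\bar F(\hat q_n(x)|u)$ for some $u$ with $\|u-x\|\le Rh_n$. Then (8) gives
$$\tau(\hat q_n(x))=\frac{\ln(1/\alpha_n)+O(\delta_n)}{\theta(u)},\qquad\tau(q_n(x))=\frac{\ln(1/\alpha_n)}{\theta(x)}.$$
The claim follows because $1/\theta$ is bounded and Lipschitz. ∎

**Proof of Proposition 2.** Let $X$ be standard normal, $h_n=n^{-1/4}$ and $K(u)=(1-|u|)_+$. This kernel has bounded variation, so it satisfies $(\mathscr K_3)$ [10, Lemma 22]. For $k\ge0$ put
$$a_k=8^{-2^k},\qquad b_k=a_k^8,\qquad\lambda_k(x)=(1-|x|/b_k)_+.$$
Define $\bar F(0|x)=1$ and, for $j=0,\dots,4$,
$$\bar F(2^{5k+j}|x)=a_k\{1+(2-j)b_k+c_j\lambda_k(x)\},\qquad(c_0,\dots,c_4)=(1,0,0,0,-\tfrac12),$$
and interpolate linearly in $y$. These values decrease strictly to $0$. Hence $(X,Y)$ has a density, $\bar F$ is jointly continuous and $(\mathscr A_1)$ holds.

For $n\ge64$, take $\alpha_n=a_k$, where $k$ is determined by $a_k^2<n^{-1/2}\le a_k$. Then (5) holds, and $q_n(x)=2^{5k+2}$ for every $x$. For $|y/q_n-1|\le1/2$, the value $\bar F(y|u)$ does not depend on $u$ and lies within $a_kb_k$ of $a_k$. So (4) holds with $\varepsilon_0=1/2$, and the bias term in (6) vanishes. Since $\hat g_n(0)\to g(0)$ by (10), the right side of (6) at $x=0$ tends to zero almost surely.

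Let $J=[2^{5k},2^{5k+4}]$. As $a_k<n^{-1/4}$,
$$\mathbb P(Y\in J)=a_k\big(4b_k+\tfrac32\mathbb E\lambda_k(X)\big)\le5n^{-9/4},\qquad\mathbb P(Y>2^{20}q_n)=a_{k+4}\le n^{-4}.$$
By the Borel–Cantelli lemma, almost surely for large $n$, none of $Y_1,\dots,Y_n$ lies in $J$ or exceeds $2^{20}q_n$. Since $\hat q_n(x)$ is one of them, (3) holds with $c=2^{20}$, and $\hat q_n(0)\notin J$. Thus $\bar F(\hat q_n(0)|0)$ is at least $2a_k$ or at most $a_k/2$, and the left side of (6) at $x=0$ is at least $1/2$. ∎

## Appendix: proof of the auxiliary result

**Proof of Lemma 1.** Write $z_i=(u_i,v_i)$ and $T=\{(f(z_i))_{i\le N}:f\in\mathscr G\}\subset[0,1]^N$.

*Nets.* Let $\varepsilon\in(0,1]$. Apply $(\mathscr K_3)$ to the empirical measure of the $u_i$. It splits the vectors $(\kappa^{-1}K((x-u_i)/h))_i$ into at most $C_0(4/\varepsilon)^\nu$ groups of diameter at most $\varepsilon\sqrt N/2$.

The vectors $(\mathbf 1_{v_i>y})_i$ are ordered coordinatewise, so the squared distance between two of them is the difference between their numbers of ones. They therefore split into at most $5/\varepsilon^2$ groups of diameter at most $\varepsilon\sqrt N/2$.

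Since $|ab-a'b'|\le|a-a'|+|b-b'|$ on $[0,1]$, the set $T$ is a union of at most $C\varepsilon^{-\gamma}$ sets of diameter at most $\varepsilon\sqrt N$. Take $\varepsilon=2^{-j}\sqrt p$ for $j\ge0$, and pick one point in each nonempty set. We obtain $T_j\subset T$ such that every point of $T$ is within $2^{-j}\sqrt{Np}$ of $T_j$. Because $r\ge2\gamma\vee\ln(1/p)$,
$$(\#T_j)^{1/r}\le\big(C\,2^{j\gamma}p^{-\gamma/2}\big)^{1/r}\le C\,2^{j/2}. \tag{13}$$

*Chaining.* Let $U_0=T_0$. For $j\ge1$, let $U_j=\{t-\pi_j(t):t\in T_j\}$, where $\pi_j(t)$ is a point of $T_{j-1}$ nearest to $t$. Then $\#U_j\le\#T_j$, and the vectors of $U_j$ have norm at most $2^{1-j}\sqrt{Np}$ for $j\ge1$. Each point of $T_J$ is a sum of one vector from each of $U_0,\dots,U_J$, and $\bigcup_JT_J$ is dense in $T$. Hence
$$\sup_{t\in T}|\langle\eta,t\rangle|\le\sum_{j\ge0}\max_{t\in U_j}|\langle\eta,t\rangle|.$$
Bounding a maximum of $r$-th powers by their sum and using Khintchine's inequality, we have
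$$\Big\|\max_{t\in U_j}|\langle\eta,t\rangle|\Big\|_r\le(\#U_j)^{1/r}\sqrt r\max_{t\in U_j}|t|.$$
Summing over $j$ and using (13),
$$\Big\|\sup_{t\in T}|\langle\eta,t\rangle|\Big\|_r\le C\sqrt r\Big(\sup_{t\in T}|t|+\sqrt{Np}\sum_{j\ge1}2^{-j/2}\Big).$$
Finally, $|t|^2\le\sum_it_i$ on $[0,1]^N$, which gives the lemma. ∎
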